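# EXACT PENALTIES OF SHARP ORDER FOR LINEAR DISJUNCTIVE PROGRAMS WITH A POLYNOMIAL FAMILY OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider disjunctive programs whose feasible set is a nonempty union of components indexed by a compact semialgebraic subset of $\mathbf R^k$. The constraints are polynomial in the variables and in the index. Eremin's exact penalty theorem requires a saddle point and a separate penalty vector for each component. We show that for polynomial or Lipschitz objectives one penalty constant suffices, without any saddle point, regularity or boundedness assumption, if the residual is raised to an explicit power $1/\nu$ and given an explicit polynomial weight. For linear problems in $n$ variables whose coefficients and index set are given by polynomials of degree at most $d$, the worst-case value of $\nu$ lies between $e^{-k}\binom{n+k}{k}d^k$ and $4^k\binom{n+k}{k}d^k$. It thus has order $(nd)^k$ for fixed $k$, whereas the general bounds for polynomial systems are exponential in $n$. For $k=1$ it equals $(n+1)d$. For linear problems with integer data and fixed $k$, the penalty constant has polynomial bit size.

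**Keywords:** Disjunctive programming, exact penalty functions, Lagrangian duality, error bounds, Łojasiewicz inequality.

## 1. INTRODUCTION

We first fix the notation. For a vector $z$, let $|z|_{\max}$ be its largest coordinate, $z^+$ its positive part, $\|z\|$ its Euclidean norm and $\|z\|_1$ its $\ell_1$-norm. For $x\in\mathbf R^n$, $x\ge0$, put $\langle x\rangle:=1+x_1+\dots+x_n$. Given maps $F_a:\mathbf R^n\to\mathbf R^m$, $a\in\Omega$, let
$$M_a:=\{x\ge0\mid F_a(x)\le0\},\qquad M_\cup:=\bigcup_{a\in\Omega}M_a .$$
The disjunctive program with components $M_a$ is
$$\sup\{f(x)\mid x\in M_\cup\}\quad(=:\gamma).\tag{1.1}$$
Its most important instance is the linear one:
$$\sup\{(c,x)\mid x\ge0,\ A_ax\le b_a\text{ for some }a\in\Omega\}.\tag{1.2}$$
We write opt for the optimal value of a problem and arg for the set, possibly empty, of feasible points at which this value is attained.

Eremin [10] carried the exact penalty method [9, 23] over to disjunctive programs [2] with infinitely many components. He used the Lagrangian $F_\cup(x,u)=f(x)-\inf_a(u_a,F_a(x))$ and the problem
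$$\sup_{x\ge0}\Big\{f(x)-\inf_{a\in\Omega}(R_a,F_a^+(x))\Big\}.\tag{1.3}$$
Suppose that $\Omega\subset\mathbf R^k$ is convex and compact, that $F_a(x)$ is jointly continuous, and that $F_\cup$ has a saddle point $[\bar x,\bar u]$. Then (1.1) and (1.3) have the same opt and arg whenever the vectors $R_a$ exceed $\bar u_a$ by a fixed positive margin [10, Theorems 4.1, 4.2].

This reduction needs infinitely many multipliers $\bar u_a$. Even for (1.2) they may be necessarily unbounded, so that no common value of the $R_a$ works (Remark 5.1). Our aim is a reduction with one constant and no saddle point assumption. Let $n,k,q,d,\ell$ be positive integers. We assume:
$$\left.\begin{array}{l}
1)\ \Omega\subset\mathbf R^k\text{ is compact and is a finite union of sets, each given by finitely}\\
\quad\text{many polynomial inequalities }G(a)\le0\text{ of degree at most }d;\\
2)\ \text{the coordinates of }F_a(x)\text{ are polynomials in }(x,a)\text{ of degree at most }q\\
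\quad\text{in }x\text{ and at most }d\text{ in }a;\\
3)\ M_\cup\ne\emptyset;\\
4)\ |f(x)-f(x')|\le\Lambda(\langle x\rangle+\langle x'\rangle)^{\ell-1}\|x-x'\|_1\text{ for some }\Lambda\text{ and all }x,x'\ge0.
\end{array}\right\}\tag{1.4}$$
Condition 4) holds for polynomials of degree at most $\ell$, and with $\ell=1$ for Lipschitz functions. For (1.2) we always take $q=\ell=1$.

The residual $r(x):=\min_{a\in\Omega}|F_a^+(x)|_{\max}$ is continuous, and its zero set in the orthant is $M_\cup$. For $\nu\ge1$ we introduce the Lagrangian with one scalar multiplier
$$\Phi_\nu(x,u):=f(x)-u\,\langle x\rangle^{\ell+1}r(x)^{1/\nu},\qquad u\ge0,\tag{1.5}$$
and the problem
$$\sup_{x\ge0}\Phi_\nu(x,R).\tag{1.6}$$

**Definition 1.1.** The number $\nu$ is an *exact exponent* for (1.1) if opt (1.1) = opt (1.6) and arg (1.1) = arg (1.6) for all sufficiently large $R$.

**Definition 1.2.** $\mathcal N(n,k,d)$ is the infimum of the numbers $\nu$ that are exact exponents for all linear problems (1.2) satisfying (1.4) with the given $n,k,d$ and any number of constraints.

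For finite unions of polyhedra, Hoffman's bound [12] applies with exponent 1; see [21] for a recent characterization of exactness in that setting. For compact subanalytic problems some fractional power of the residual is an exact penalty [19, 22], and [14] treats unbounded semialgebraic problems. Explicit exponents come from effective Łojasiewicz inequalities. For $s$ inequalities of total degree $\delta$ in $D$ variables one has the exponents $(\delta+1)(3\delta)^{D+s-1}$ [18] and $\delta^{O(D^2)}$ [3]. At isolated solutions one has $\binom{D-1}{\lfloor (D-1)/2\rfloor}\delta^D$ [15]. For (1.2) these bounds apply with $D=n+k$ and $\delta=d+1$, so all of them are exponential in $n$. We know of no earlier determination of the order of $\mathcal N(n,k,d)$.

Put
$$N:=\binom{2k}{k}\binom{n+k}{k}(2q-1)^nd^k,\qquad N_*:=\begin{cases}(n+1)d,&\text{if }q=k=1,\\ N,&\text{otherwise.}\end{cases}\tag{1.7}$$
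Under the conditions (1.4) we prove that

1. every $\nu\ge N_*$ is an exact exponent, and for finite $\gamma$ strong duality holds for $\Phi_\nu$ (Theorems 4.1, 4.2);
2. for (1.2) with integer data and fixed $k$, a constant $R$ of polynomial bit size suffices (Theorem 4.3);
3. $e^{-k}\binom{n+k}{k}d^k\le\mathcal N(n,k,d)\le4^k\binom{n+k}{k}d^k$, and $\mathcal N(n,1,d)=(n+1)d$ (Theorem 5.2).

The constraints must be polynomial, so these results do not cover the merely continuous data allowed in [10].

## 2. CRITICAL POINTS OF POLYNOMIAL LAGRANGIANS

We need a gradient inequality which takes into account that a Lagrangian is affine in the multipliers and, for (1.2), also in $x$. Bounds in terms of the total degree, such as that of [7], lose this information.

Let $H$ be a complex polynomial in $z=(z_1,\dots,z_D)$. For $K\subset\{1,\dots,D\}$ and $v\in\mathbf C^D$ consider the system
$$\frac{\partial H}{\partial z_j}(z)=v_j\quad(j\in K),\qquad z_j=v_j\quad(j\notin K).\tag{2.1}$$
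A solution of a square system is called *nonsingular* if the Jacobian matrix is invertible there.

**Lemma 2.1.** *Let $\mu\ge1$ be an integer such that every system (2.1) has at most $\mu$ nonsingular solutions. Then for each compact $S\subset\mathbf C^D$ there are $C,\varepsilon>0$ such that*
$$|H(z)|^\mu\le C\|\nabla H(z)\|^{\mu+1}\qquad\text{for } z\in S,\ |H(z)|\le\varepsilon.\tag{2.2}$$

**Proof:** We may assume that $H$ is not constant. Let $V=\{\nabla H=0\}$, and let $\pi:Y\to\mathbf C^D$ be the normalized blow-up of the ideal generated by the partial derivatives of $H$. That is, $Y$ is the normalization of the closure in $\mathbf C^D\times\mathbf P^{D-1}$ of the graph of $z\mapsto[\nabla H(z)]$, $z\notin V$. We use the following standard properties.

- The map $\pi$ is proper and surjective, and it is an isomorphism over $\mathbf C^D\setminus V$.
- Locally on $Y$ one has $\nabla H\circ\pi=\phi\,\xi$, where $\phi$ is a regular function and $\xi$ is a regular vector function without zeros. The set $\pi^{-1}(V)$, locally given by $\phi=0$, is a finite union of irreducible divisors.
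- The map $(\pi,[\xi]):Y\to\mathbf C^D\times\mathbf P^{D-1}$ is finite.
- The variety $Y$ is normal. Hence it is smooth in codimension one, and a rational function with no pole along any divisor of an open set is regular on that set.

Fix a component $E$ of $\pi^{-1}(V)$, and let $\alpha\ge1$ be the order of $\phi$ along $E$. In steps 1)–3) we show that $H\circ\pi$ equals a constant $h_E$ on $E$, that $H\circ\pi-h_E$ has order at least $\alpha+1$ along $E$, and that $\alpha\le\mu$.

1) Choose a general point of $E$. At this point $Y$ and $E$ are smooth, no other component of $\pi^{-1}(V)$ is present, and the restriction of the finite map $(\pi,[\xi])$ to $E$ is an immersion. Take holomorphic coordinates $(s,w)\in\mathbf C\times\mathbf C^{D-1}$ centred there, with $E=\{s=0\}$. After multiplying $\xi$ by a unit, we have $\nabla H(\pi(s,w))=s^\alpha\xi(s,w)$. With a dot denoting the bilinear scalar product, the chain rule gives
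$$\partial_s(H\circ\pi)=s^\alpha\,\xi\cdot\partial_s\pi,\qquad \partial_{w_i}(H\circ\pi)=s^\alpha\,\xi\cdot\partial_{w_i}\pi .$$
By the second relation, $H\circ\pi$ equals a constant $h_E$ on an open part of $E$, hence on all of $E$. By the first, $H\circ\pi-h_E$ is divisible by $s^{\alpha+1}$. Its derivatives in $w_i$ are then also divisible by $s^{\alpha+1}$, and the second relation yields
$$\xi(0,w)\cdot\partial_{w_i}\pi(0,w)=0,\qquad i=1,\dots,D-1.\tag{2.3}$$

2) Consider the map $\Gamma(\lambda,w)=(\pi(0,w),\lambda\xi(0,w))$ into the space $\mathbf C^D\times\mathbf C^D$ with coordinates $(z,\zeta)$. It is an immersion at $(1,0)$, because $\xi\neq0$ and $(\pi,[\xi])|_E$ is an immersion. By (2.3) it pulls the form $\sum\zeta_j\,dz_j$ back to zero, and hence also the form $\sum d\zeta_j\wedge dz_j$. So the image $W$ of $d\Gamma(1,0)$ has dimension $D$, and
$$\zeta\cdot z'=\zeta'\cdot z\qquad\text{for all }(z,\zeta),(z',\zeta')\in W.\tag{2.4}$$

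Let $W_0$ be the projection of $W$ to the $z$-space. Choose $K$ so that the functions $z_j$, $j\notin K$, form a coordinate system on $W_0$. Then $z_j$ $(j\notin K)$ and $\zeta_j$ $(j\in K)$ form a coordinate system on $W$. Indeed, suppose that they all vanish at $(z,\zeta)\in W$. Then $z=0$, and (2.4) gives $\sum_{j\notin K}\zeta_jz_j'=0$ for all $z'\in W_0$. Hence $\zeta=0$.

3) For small $t\in\mathbf C$ let $\Psi_t(\sigma,w)$ be the vector with coordinates
$$\sigma^\alpha\xi_j(t\sigma,w)\quad(j\in K),\qquad \pi_j(t\sigma,w)\quad(j\notin K),$$
and put $v^0=\Psi_0(1,0)$. By step 2), the $\alpha$ points $(\theta,0)$ with $\theta^\alpha=1$ are nonsingular solutions of $\Psi_0=v^0$. By the implicit function theorem, for small $t\ne0$ the system $\Psi_t=v^0$ has $\alpha$ distinct nonsingular solutions near these points.

For $\sigma\ne0$ the map $(\sigma,w)\mapsto\pi(t\sigma,w)$ is injective and locally biholomorphic. It therefore takes these solutions to $\alpha$ distinct nonsingular solutions of (2.1), with $v_j=t^\alpha v^0_j$ for $j\in K$ and $v_j=v_j^0$ for $j\notin K$. Hence $\alpha\le\mu$.

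4) Let $y\in Y$ and $H(\pi(y))=0$. Take a Zariski neighbourhood of $y$ on which $\phi$ and $\xi$ are defined and which meets only those components $E$ that contain $y$. For these components $h_E=0$. So the order of $(H\circ\pi)^\mu/\phi^{\mu+1}$ along each of them is at least
$$\mu(\alpha+1)-(\mu+1)\alpha=\mu-\alpha\ge0 .$$
By normality this function is regular at $y$. Since $\xi(y)\ne0$, the inequality $|H\circ\pi|^\mu\le C\|\nabla H\circ\pi\|^{\mu+1}$ holds, for some $C$, on a neighbourhood of $y$ in the usual topology.

Finitely many such neighbourhoods cover the zeros of $H\circ\pi$ in the compact set $\pi^{-1}(S)$. On the rest of this set $|H\circ\pi|$ has a positive lower bound. This proves (2.2). ❑

**Remark 2.1.** Reading Łojasiewicz exponents from the normalized blow-up goes back to Lejeune-Jalabert and Teissier [17]. Bounding the multiplicities of its divisors by a global degree is an idea of Ein and Lazarsfeld [8]. The Lagrangian property (2.4) of the normal cone to a critical set is known (see [5]), and the choice of $K$ is a standard fact of symplectic linear algebra [1]. These ideas are combined here so that the systems to be counted, (2.1), keep the separate degrees of $H$ in each group of variables.

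**Lemma 2.2.** *Let $H(x,a,u)$ be a polynomial in $x\in\mathbf C^n$, $a\in\mathbf C^k$, $u\in\mathbf C^p$, of degrees at most $q$, $d$, $1$ in these three groups. Then, for every $p\ge0$, the assumption of Lemma 2.1 holds with $\mu=N-1$.*

**Proof:** We use the multihomogeneous Bézout theorem [20]. Let the unknowns of a square polynomial system be divided into groups of sizes $D_j$, and let the $i$-th equation have degree at most $\delta_{ij}$ in the $j$-th group. The theorem states that the number of isolated complex solutions is at most the coefficient of $\prod_jX_j^{D_j}$ in $\prod_i\sum_j\delta_{ij}X_j$.

Substitute the fixed coordinates into (2.1). There remains a square system in $n'\le n$ coordinates of $x$, $k'\le k$ coordinates of $a$ and $p'$ coordinates of $u$. Nonsingular solutions of (2.1) give isolated solutions of this system. So their number is at most the coefficient $\beta$ of $X^{n'}T^{k'}U^{p'}$ in
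$$((q-1)X+dT+U)^{n'}(qX+dT+U)^{k'}(qX+dT)^{p'} .$$
Expanding the first factor in powers of $dT+U$, we get (with $0^0=1$)
$$\beta=d^{k'}\sum_{i=0}^{n'}\binom{n'}{i}(q-1)^{n'-i}q^i\beta_i,\tag{2.5}$$
where $\beta_i$ is the coefficient of $X^iT^{k'}U^{p'}$ in $(T+U)^i(X+T+U)^{k'}(X+T)^{p'}$.

Suppose that $(T+U)^i$ contributes $T^hU^{i-h}$. Then the middle factor must contribute $U^{p'-i+h}$, and $X^iT^{k'-h}$ must come from the remaining power $(X+T)^{i+k'-h}$. Therefore
$$\beta_i=\sum_{h=0}^{k'}\binom ih\binom{k'}{p'-i+h}\binom{i+k'-h}{i}=\sum_{h=0}^{k'}\binom{k'}h\binom{k'}{p'-i+h}\binom{i+k'-h}{k'},$$
where binomial coefficients outside their natural range are zero. In the last sum, the third factor of each term is at most $\binom{n+k}k$. Vandermonde's identity now gives
$$\beta_i\le\binom{2k'}{k'+p'-i}\binom{n+k}{k}\le\binom{2k}k\binom{n+k}k .$$
The second inequality is strict unless $k'=k$ and $p'=i$. In that case the first is strict, because the term with $h=k$ equals $\binom ik<\binom{n+k}k$. Hence (2.5) gives $\beta<N$. ❑

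## 3. ERROR BOUNDS FOR DISJUNCTIVE CONSTRAINTS

We begin with a finite system in the joint variable $z=(x,a)\in\mathbf R^n\times\mathbf R^k$. Let $g_i(z)$ be finitely many real polynomials of degree at most $q$ in $x$ and at most $d$ in $a$. Put $g=\max_ig_i$ and $Z=\{z\mid g(z)\le0\}$.

**Lemma 3.1.** *For each compact $S\subset\mathbf R^{n+k}$ there are $C,\varepsilon>0$ with the following property. If $z\in S$ and $g(z)\le\varepsilon$, then some $z'\in Z$ satisfies*
$$\|z-z'\|\le C\,g^+(z)^{1/N}.\tag{3.1}$$

**Proof:** 1) Let $S_1$ be the closed 1-neighbourhood of $S$. With each nonempty set of indices $I=\{i_0,\dots,i_p\}$ associate the Lagrangian
$$H_I(z,u)=g_{i_0}(z)+\sum_{j=1}^pu_j\big(g_{i_j}(z)-g_{i_0}(z)\big).$$
Let $I$ be the set of indices with $g_i(z)=g(z)$, and let $v=\sum_{j=0}^pu_j\nabla g_{i_j}(z)$ be a convex combination of the active gradients. Then
$$H_I(z,u)=g(z),\qquad\nabla_uH_I(z,u)=0,\qquad\nabla_zH_I(z,u)=v .$$
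Apply Lemmas 2.1 and 2.2 to the finitely many polynomials $H_I$ on the sets $S_1\times[0,1]^p$. We obtain $\kappa,\varepsilon>0$ such that every such $v$ satisfies
$$\|v\|\ge\kappa\,g(z)^{1-1/N}\qquad\text{if } z\in S_1,\ 0<g(z)\le\varepsilon.\tag{3.2}$$
Decrease $\varepsilon$ so that $2N\varepsilon^{1/N}\le\kappa$.

2) Let $z\in S$ and $g(z)\le\varepsilon$. Let $z'$ minimize the continuous coercive function
$$\psi(y)=g^+(y)^{1/N}+\frac{\kappa}{2N}\|y-z\| .$$
From $\psi(z')\le\psi(z)$ we get $g(z')\le\varepsilon$ and $\|z'-z\|\le\frac{2N}\kappa g^+(z)^{1/N}\le1$. It remains to show that $z'\in Z$.

Suppose that $g(z')>0$. Let $v$ be the shortest vector in the convex hull of the gradients active at $z'$. By (3.2), $v\neq0$, and $(\nabla g_i(z'),v)\ge\|v\|^2$ for all active $i$. So the derivative of $g$ at $z'$ in the direction $-v/\|v\|$ is at most $-\|v\|$. By (3.2) again, the derivative of $\psi$ in this direction is at most $-\kappa/N+\kappa/(2N)<0$. This contradicts the choice of $z'$. ❑

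**Lemma 3.2.** *If $q=k=1$, then Lemma 3.1 holds with $N_*=(n+1)d$ in place of $N$.*

**Proof:** Write $g(x,a)=|A(a)x-b(a)|_{\max}$. By compactness it suffices to prove the estimate near each point of $Z$. After a translation of $a$, this point is $(x^0,0)$.

A minor of order $j$ of the matrix $[A(a),b(a)]$ is a polynomial in $a$ of degree at most $jd$. Near $a=0$ it is therefore either identically zero or at least a positive multiple of $|a|^{jd}$ in absolute value. By Cramer's rule there are $C_1>0$ and $\delta\in(0,1]$ with the following property for $0<|a|\le\delta$. If a vector $v$ is a combination, with coefficient vector $u$, of $j$ linearly independent rows of $A(a)$ or of $[A(a),b(a)]$, then
$$\|u\|_1\le C_1|a|^{-jd}\|v\|.\tag{3.3}$$
Let $\|x-x^0\|\le1$, $|a|\le\delta$ and $\eta:=g(x,a)\in(0,1]$.

1) Suppose that $|a|^{N_*}\le C_1\eta$. Then both $|a|$ and $g^+(x,0)$ are $O(\eta^{1/N_*})$. Hoffman's bound [12] states that the distance to the solution set of a consistent linear system is at most a constant times the residual. Applied to $A(0)x\le b(0)$, it gives a point $(x',0)\in Z$ at distance $O(\eta^{1/N_*})$ from $(x,a)$.

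2) Suppose that $|a|^{N_*}>C_1\eta$. Then the system $A(a)y\le b(a)$ is consistent. Otherwise, by the theorems of Farkas and Carathéodory, the vector $(0,\dots,0,-1)$ would be a combination of linearly independent rows of $[A(a),b(a)]$ with coefficients $u\ge0$. Then (3.3) would give
$$1=(u,A(a)x-b(a))\le\|u\|_1\eta\le C_1|a|^{-N_*}\eta<1 .$$

Let $x'$ be the Euclidean projection of $x$ onto the solution set of this system. Then $x-x'$ is a combination, with coefficients $u\ge0$, of linearly independent rows of $A(a)$ that are active at $x'$. By (3.3),
$$\|x-x'\|^2=(u,A(a)x-b(a))\le C_1|a|^{-nd}\,\|x-x'\|\,\eta .$$
Since $|a|^{nd}>(C_1\eta)^{n/(n+1)}$, we get $\|x-x'\|\le(C_1\eta)^{1/(n+1)}=O(\eta^{1/N_*})$. As $(x',a)\in Z$, the estimate follows. ❑

We now pass to the union of the components and to the whole orthant. Distances are measured in the norm $\|\cdot\|_1$.

**Theorem 3.3.** *Let conditions 1)–3) of (1.4) hold, and let $\nu\ge N_*$. Then there is a constant $C$ such that*
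$$\operatorname{dist}(x,M_\cup)\le C\langle x\rangle^2r(x)^{1/\nu}\qquad\text{for all }x\ge0.\tag{3.4}$$

**Proof:** For $y\in\mathbf R^n$ put $y_0=1-y_1-\dots-y_n$, and let $\Delta=\{y\ge0\mid y_0\ge0\}$. The expression $\tilde F(y,a)=y_0^qF_a(y/y_0)$ is polynomial, of degree at most $q$ in $y$ and at most $d$ in $a$. For each of the finitely many pieces $\Omega_i$ of $\Omega$ consider the system
$$\tilde F(y,a)\le0,\qquad -y\le0,\qquad -y_0\le0,\qquad G(a)\le0\ \text{ for all }G\text{ defining }\Omega_i.\tag{3.5}$$
Apply Lemma 3.1 or Lemma 3.2 to it with $S=\Delta\times\Omega_i$. Choose constants $C_1,\varepsilon$ that serve all the pieces, for the norm $\|\cdot\|_1$. We may take $\varepsilon\le1$, so that the estimate holds with the power $1/\nu$. We may also enlarge $C_1$ so that $C_1\varepsilon^{1/\nu}\ge1$.

Let $x\ge0$. Choose $a$ attaining the minimum in the definition of $r(x)$, and a piece $\Omega_i$ containing $a$. Put $y=x/\langle x\rangle$, so that $y\in\Delta$ and $y_0=1/\langle x\rangle$. The residual of (3.5) at $(y,a)$ is $\rho=y_0^q\,r(x)\le r(x)$.

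1) Suppose that $C_1\rho^{1/\nu}\le y_0/2$. Then $\rho\le\varepsilon$, so (3.5) has a solution $(y',a')$ with $\|y-y'\|_1\le C_1\rho^{1/\nu}$. Since $|y_0-y_0'|\le\|y-y'\|_1$, we have $y_0'\ge y_0/2>0$. Hence $x'=y'/y_0'$ belongs to $M_{a'}$, and
$$\|x-x'\|_1\le\frac{\|y-y'\|_1}{y_0}+\frac{\|y'\|_1\,|y_0-y_0'|}{y_0y_0'}\le3\langle x\rangle^2\|y-y'\|_1\le3C_1\langle x\rangle^2\rho^{1/\nu}.$$

2) Otherwise $2C_1\langle x\rangle\rho^{1/\nu}>1$. For a fixed point $x^0\in M_\cup$ we then have
$$\|x-x^0\|_1\le\langle x^0\rangle\langle x\rangle\le2C_1\langle x^0\rangle\langle x\rangle^2\rho^{1/\nu}.$$

In both cases (3.4) follows. ❑

**Remark 3.1.** The passage from a maximum of polynomials to the functions $H_I$, and from (3.2) to an error bound, follows Li, Mordukhovich and Pham [18]. Global inequalities with a quadratic weight, for real algebraic sets and with exponents exponential in the dimension, are given in [16]. A qualitative counterpart of step 2) of Lemma 3.2 is [13, Corollary 4.2], where the Hoffman constant of a one-parameter semialgebraic family is bounded by an unspecified power of the parameter.

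## 4. EXACT PENALTY FUNCTIONS AND DUALITY

The main theorem follows from (3.4) by the usual distance penalization argument [6, Proposition 2.4.3].

**Theorem 4.1.** *Let the conditions (1.4) hold, and let $\nu\ge N_*$. Then there is $R_0\ge0$ such that for every $R>R_0$*
$$\operatorname{opt}(1.1)=\operatorname{opt}(1.6),\qquad\arg(1.1)=\arg(1.6).\tag{4.1}$$

**Proof:** Fix $x^0\in M_\cup$. Let $x\ge0$, and let $x'$ be a nearest point to $x$ in the closed set $M_\cup$. Then
$$\langle x'\rangle\le\langle x\rangle+\|x-x^0\|_1\le(1+\langle x^0\rangle)\langle x\rangle .$$
By condition 4) of (1.4) and Theorem 3.3, there is a constant $R_0\ge0$ such that
$$\forall x\ge0\ \ \exists x'\in M_\cup:\quad f(x)\le f(x')+R_0\langle x\rangle^{\ell+1}r(x)^{1/\nu}.\tag{4.2}$$
Let $R>R_0$. On $M_\cup$ the function $\Phi_\nu(\cdot,R)$ coincides with $f$. If $x\notin M_\cup$, then $r(x)>0$, and (4.2) gives
$$\Phi_\nu(x,R)<f(x')=\Phi_\nu(x',R).$$
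So every infeasible point is strictly worse in (1.6) than some feasible point. Both equalities (4.1) follow. ❑

**Remark 4.1.** Some weight growing with $x$ is necessary in (1.5). Take $\Omega=[0,1]$, $f(x)=x_1$ and
$$M_a=\{x\in\mathbf R^2\mid x\ge0,\ ax_1\le0,\ ax_2\ge1\}.$$
Then $\gamma=0$, whereas $f=1$ and $r\le t$ at the point $(1,1/t)$, $0<t\le1$. So no penalty that depends only on $r$ and tends to zero with $r$ is exact.

The weight can be removed from (1.2) if for every $a\in\Omega$ the system $A_ax\le0$, $x\ge0$ has only the zero solution. By compactness, $r(x)$ then grows at least linearly in $\|x\|_1$, and (3.4) gives $\operatorname{dist}(x,M_\cup)\le C'(r(x)+r(x)^{1/\nu})$. The proof above then applies to $(c,x)-R(r(x)+r(x)^{1/\nu})$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $\gamma$ be finite and $R>R_0$. Then*
$$\sup_{x\ge0}\inf_{u\ge0}\Phi_\nu(x,u)=\gamma=\min_{u\ge0}\sup_{x\ge0}\Phi_\nu(x,u),$$
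*and the minimum is attained at $u=R$. A point $\bar x\ge0$ belongs to* arg (1.1) *if and only if $[\bar x,R]$ is a saddle point, that is,*
$$\Phi_\nu(x,R)\le\Phi_\nu(\bar x,R)\le\Phi_\nu(\bar x,u)\qquad\text{for all }x\ge0,\ u\ge0.\tag{4.3}$$

**Proof:** The infimum over $u$ equals $f(x)$ on $M_\cup$ and $-\infty$ elsewhere. This gives the first equality. The supremum over $x$ is at least $\gamma$ for every $u$, and by (4.1) it equals $\gamma$ for $u=R$.

If $\bar x$ is optimal, then $\Phi_\nu(\bar x,u)=\gamma$ for all $u$, and (4.3) follows. Conversely, (4.3) implies $\bar x\in\arg(1.6)=\arg(1.1)$. ❑

The duality theorem for $F_\cup$ in [10, Theorem 3.3] excludes linear components that are both primal and dual infeasible. For $\Phi_\nu$ no such restriction is needed.

We next estimate the constant. For mixed integer quadratic programs, exact penalty parameters of polynomial size were obtained in [11].

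**Theorem 4.3.** *Let problem (1.2) satisfy (1.4), and let $\nu=N_*$. Suppose that the coordinates of $c$ and the coefficients of the polynomials defining $A_a$, $b_a$ and $\Omega$ are integers of absolute value at most $2^\tau$, where $\tau\ge1$. Then in Theorem 4.1 one can take*
$$R_0=2^{\tau(2nd)^{O(k)}},$$
*where the constant in $O(k)$ is absolute. In particular, the bound does not depend on the number of constraints.*

**Proof:** We use effective quantifier elimination [4, Theorem 14.16]. Consider a prenex formula over $\mathbf R$ with quantifier blocks of sizes $k_1,\dots,k_\omega$ and $l$ free variables, built from integer polynomials of degree at most $\delta$, $\delta\ge2$, and bit size at most $\sigma$. It is equivalent to a quantifier-free formula with integer polynomials of degree $\delta^{O(k_1)\cdots O(k_\omega)}$ and bit size $\sigma\delta^{O(k_1)\cdots O(k_\omega)O(l)}$. These two bounds do not depend on the number of polynomials.

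1) Let $Q$ be the set of $(\eta,s,v)\in\mathbf R^3$ such that for some $a\in\Omega$ the polyhedron
$$\{x\ge0\mid\ |A_ax-b_a|_{\max}\le\eta,\ \langle x\rangle=s,\ (c,x)=v\}$$
is nonempty. This polyhedron lies in the orthant, so it is nonempty exactly when it has a vertex. This means that some $n$ of its constraints have a nonzero determinant, and that the point at which they hold as equalities satisfies all the others.

By Cramer's rule, this is a Boolean combination of sign conditions on minors of order at most $n+1$ of the augmented constraint matrix. These minors are integer polynomials in $(a,\eta,s,v)$ of degree at most $(n+1)d$. Their coefficients are bounded in absolute value by $(n+1)!\,(2^\tau(d+1)^k+1)^{n+1}$. Eliminating the $k$ variables $a$, we describe $Q$ by polynomials of degree $(2nd)^{O(k)}$ and bit size $\tau(2nd)^{O(k)}$.

2) A number $R_0\ge0$ satisfies (4.2) if and only if
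$$\forall t,s,v\ \ \exists s',v':\quad\big[t\ge0,\ (t^\nu,s,v)\in Q\big]\Rightarrow\big[(0,s',v')\in Q,\ v\le v'+R_0s^2t\big].$$
By the proof of Theorem 4.1 these numbers form a nonempty half-line, and (4.1) holds for every $R$ larger than its left endpoint.

The formula has five quantified variables, and $\nu\le(2nd)^{3k}$. A second elimination therefore describes the half-line by univariate integer polynomials of bit size $\tau(2nd)^{O(k)}$. Its endpoint is zero or a root of a nonzero polynomial among them. Cauchy's bound for the roots of a polynomial gives the assertion. ❑

## 5. SHARPNESS OF THE EXPONENT

It remains to see how far the exponent can be lowered for linear problems. Put
$$L:=d^k\prod_{j=1}^k\Big\lceil\frac{n+j}k\Big\rceil .$$
The construction below adapts the classical chain $z_{i+1}=z_i^d$ (see [3, Example 1]) so that it is linear in $x$. Its first two links are chosen to reach order $2d$ with a single variable $x_1$ that has order 1.

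**Theorem 5.1.** *For all $n,k,d\ge1$ there is a problem (1.2) satisfying (1.4), with $\Omega=[0,1/2]^k$, $M_\cup=\{0\}$ and $(c,x)=x_1$, for which no $\nu<L$ is an exact exponent. For such $\nu$, the point $0$ is not even a local maximizer of $\Phi_\nu(\cdot,R)$ for any $R$.*

**Proof:** Put $n_j=\lceil(n+k+1-j)/k\rceil-1$ for $j=1,\dots,k$. Then $n_j\ge0$, $n_1\ge1$, $\sum n_j=n$ and $L=\prod_j\big((n_j+1)d\big)$.

Arrange the variables in a row $w_1,\dots,w_{n+k}$ made of $k$ blocks. The $j$-th block consists of $a_j$ followed by the next $n_j$ coordinates of $x$. Thus $w_1=a_1$ and $w_2=x_1$. Define
$$\varphi_1=a_1+a_1^dx_1,\qquad\varphi_2=a_1^{d-1}(x_1-a_1).$$
For $i\ge3$, with $w_i$ in the $j$-th block, put $\varphi_i=a_j^d$ if $w_i$ is the variable $a_j$, and $\varphi_i=a_j^dw_i$ otherwise. Let $A_ax\le b_a$ be the system
$$w_{i+1}=\varphi_i\quad(i=1,\dots,n+k-1),\qquad\varphi_{n+k}=0,\tag{5.1}$$
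with each equation written as two inequalities. It is affine in $x$ and has degree at most $d$ in $a$.

Given $a_1=t\in[0,1/2]$, the first $n+k-1$ equations determine all the other variables. Denote their solution by $(x(t),a(t))$. Along it,
$$x_1=\frac{t}{1-t^d},\qquad\varphi_2=\frac{t^{2d}}{1-t^d}.$$
The function $\varphi_i$ attached to the last variable of the first block equals $t^{(n_1+1)d}/(1-t^d)$. The one attached to the last variable of the $j$-th block, $j\ge2$, equals $a_j^{(n_j+1)d}$. Hence all variables are positive for $t>0$, vanish at $t=0$ and depend continuously on $t$. Moreover,
$$\varphi_{n+k}>0\ \text{ for }t>0,\qquad\varphi_{n+k}=t^L(1+o(1))\ \text{ as }t\to0 .$$
So the only solution of (5.1) in $\mathbf R^n\times\Omega$ is $x=0$, $a=0$. Thus $M_\cup=\{0\}$ and $\gamma=0$.

For small $t>0$ we have $a(t)\in\Omega$, and therefore $r(x(t))\le t^L(1+o(1))$. If $\nu<L$, then for every $R\ge0$ and all sufficiently small $t>0$,
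$$\Phi_\nu(x(t),R)\ge t-R\,t^{L/\nu}(1+o(1))>0=\Phi_\nu(0,R).$$
Since $x(t)\to0$, both assertions follow. ❑

**Remark 5.1.** This problem satisfies all the assumptions of Eremin's theorem. To see this, write the equations (5.1) with zero right-hand sides. For each $a\in\Omega$ the function $x_1$ is a linear combination of their left-hand sides. For $a=0$ it is the first of them. For $a\ne0$ the equations are inconsistent, so the constant 1 is such a combination, while the first left-hand side is $(1-a_1^d)x_1-a_1$.

Hence there are $\bar u_a\ge0$ with $(\bar u_a,F_a(x))\equiv x_1$. Then $F_\cup(x,\bar u)=0\le F_\cup(0,u)$ for all $x,u\ge0$, so $[0,\bar u]$ is a saddle point. However, substituting $x(t)$ shows that any vectors $R_a\ge0$ with opt (1.3) $=\gamma$ satisfy
$$\|R_{a(t)}\|_1\ge t^{1-L}(1+o(1))\to\infty .$$
So the single constant in Theorem 4.1 cannot be obtained with the penalty (1.3).

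**Theorem 5.2.** *For all $n,k,d\ge1$,*
$$\frac{k!}{k^k}\binom{n+k}kd^k\ \le\ \mathcal N(n,k,d)\ \le\ \binom{2k}k\binom{n+k}kd^k,\tag{5.2}$$
*and*
$$\mathcal N(n,1,d)=(n+1)d .$$
*In particular, the ratio of $\mathcal N(n,k,d)$ to $\binom{n+k}kd^k$ lies between $e^{-k}$ and $4^k$.*

**Proof:** Theorem 4.1 with $q=1$ and Theorem 5.1 give $L\le\mathcal N(n,k,d)\le N_*\le N$. Also
$$L\ge d^k\prod_{j=1}^k\frac{n+j}k=\frac{k!}{k^k}\binom{n+k}kd^k ,$$
which proves (5.2). For $k=1$ both $L$ and $N_*$ equal $(n+1)d$. The last assertion follows from $k!\ge(k/e)^k$ and $\binom{2k}k\le4^k$. ❑

**Remark 5.2.** For $k\ge2$ the two sides of (5.2) differ by a factor that depends only on $k$, and the exact value of $\mathcal N(n,k,d)$ is not determined here. For $q\ge2$ we do not claim that the exponent (1.7) is sharp.
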